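# Observer-Based Performance-Barrier Event-Triggered Control Attains the Critical Decay Rate for $2\times2$ Linear Hyperbolic PDEs with $\mathcal C^{1,\sigma}$ Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-order hold boundary control of $2\times2$ linear hyperbolic PDEs with an anti-collocated measurement, reflection coefficients $\rho,q\neq0$, and round-trip time $T$. Somathilake and Diagne obtained exponential stability by performance-barrier event-triggered control under the assumption $|\rho q|\le1/2$. Their certified rate is at least $(\ln2)/T$ below the critical value $T^{-1}\ln(1/|\rho q|)$. We prove that the critical rate itself is attained, with any prescribed minimum dwell-time, when the velocities and couplings are of class $\mathcal C^{1,\sigma}$ for some $\sigma>0$. The spatial $L^2$ norm is at most $M|\rho q|^{t/T}$ times the norm of the initial data, and it is $o(|\rho q|^{t/T})$ along every solution. For $|\rho q|=1$ this gives global asymptotic stability, even if the plant has infinitely many unstable eigenvalues. No larger rate is possible with a uniform dwell-time. For each $\sigma\in(0,1)$, there is a plant with $\mathcal C^{0,\sigma}$ coupling for which the critical rate is unattainable. Finally, we construct a plant with continuous coupling for which event-triggered control attains the critical rate, while no state-independent update schedule with a positive dwell-time does.

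## I. Introduction

In event-triggered control (ETC), the state of a system determines both the value of the input and the instants at which that value changes [8]. Between these instants the input is kept by a zero-order hold (ZOH). A minimum dwell-time (MDT) that is uniform in the initial data limits the load on the actuator and the network. Triggering rules that carry an internal variable can lengthen the dwell-times further [7].

Hyperbolic PDEs model canals, pipelines, and traffic, where sensing and actuation are available only at the ends of the domain. Backstepping provides continuous-time controllers and observers for such systems [18], [5]. Observer-based ETC has been derived from these controllers by emulation, first with exponential convergence [6], [17] and then with global exponential stability (GES) [14].

Performance-barrier ETC (P-ETC) lets a Lyapunov function increase as long as it stays below a barrier. It was introduced in [11] and carried over to PDEs with full-state feedback in [15], [21]. Somathilake and Diagne [16] gave an output-feedback version whose barrier is generated from the observer. Their main theorem assumes $|\rho q|\le1/2$ and yields an MDT determined by the Lyapunov analysis. The decay rate it certifies for the $L^2$ norm is less than $\omega_*-(\ln2)/T$, where $\omega_*=T^{-1}\ln(1/|\rho q|)$.

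The open-loop eigenvalues approach the line $\operatorname{Re}s=-\omega_*$. For a rate below $\omega_*$, only finitely many modes need to be controlled, which is the setting of classical sampled-data theory [10], [9]. Rates above $\omega_*$ meet the familiar obstruction that held inputs act weakly on high frequencies. We recover both facts and claim no novelty for them.

At the rate $\omega_*$ itself, infinitely many modes may decay too slowly, and the effect of one update on the $n$th mode is only $O(1/n)$. For $|\rho q|=1$, this is the question of whether the plant can be stabilized at all. The closest results known to us do not cover this case. The strong stability theorem in [19] requires a bounded control operator and finitely many unstable eigenvalues. The observer-based theory in [3] concerns bounded control and observation operators. It gives a uniform MDT when the monitored dynamics are bounded, and it exhibits a system for which a uniform MDT is incompatible with bounded trajectories.

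This article proves the following for the plant and observer of [16].

1. If the coefficients are $\mathcal C^{1,\sigma}$, an observer-based P-ETC law attains the rate $\omega_*$ for every $\rho q\ne0$ and every prescribed MDT. In this class, global asymptotic stabilization with a uniform MDT is possible exactly when $|\rho q|\le1$.
2. One derivative is the threshold on the Hölder scale. For every $\sigma\in(0,1)$, the rate $\omega_*$ is unattainable for some plant with $\mathcal C^{0,\sigma}$ coupling. Coefficients that are only Lipschitz or $\mathcal C^1$ are left open.
3. For some plants with continuous coupling, the proposed law attains $\omega_*$, but no fixed update schedule with a positive MDT does.

Unlike [16], we use co-design rather than emulation. The controller reads the observer periodically and schedules each event a fixed number of periods ahead. It replaces a continuous input by a single well-timed jump and records the resulting error, which is kept below a barrier.

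Several known ideas enter the construction. The barrier and its residual follow [11], [16], and prediction with stored inputs follows [1]. Error feedback is borrowed from sigma-delta modulation [4]. The existence of a suitable jump is proved by Maurey's sampling argument [12], made deterministic through a potential function as in [13].

Section II describes the system and its spectrum. Section III gives the controller and the main theorem. Section IV contains the converse results and examples, and Section V concludes.

### A. Notations

We write $w[t]=w(\cdot,t)$ and $\mathcal H=L^2((0,1);\mathbb R^2)$, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. The class $\mathcal C^{k,\sigma}$ consists of functions whose $k$th derivative is $\sigma$-Hölder continuous. For $s\in\mathbb C$, let $\langle s\rangle=1+|s|$. Functions on an interval are extended by zero, and $\mathcal Lf(s)=\int_0^\infty e^{-sr}f(r)\,dr$. A family $(x_s)$ is *symmetric* if $x_{\bar s}=\overline{x_s}$. The letter $C$ denotes constants independent of the initial data, the time, and the mode.

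## II. Preliminaries and Problem Statement

For $x\in[0,1]$ and $t\ge0$, the state $w=(u,v)^T$ satisfies

$$\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\tag{1}$$
$$\partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\tag{2}$$
$$u(0,t)=qv(0,t),\qquad v(1,t)=\rho u(1,t)+U(t),\tag{3}$$

with $w[0]=w^0\in\mathcal H$ and measurement $y(t)=v(0,t)$. Throughout, $\lambda_i\in\mathcal C^1([0,1])$ are positive, $c_i\in\mathcal C^0([0,1])$, and $\rho q\neq0$. Put $\phi_i(x)=\int_0^x\lambda_i^{-1}$ and

$$\kappa=\rho q,\qquad T=\phi_1(1)+\phi_2(1),\qquad\omega_*=\frac1T\ln\frac1{|\kappa|}.\tag{4}$$

An input has *MDT $\tau$* if it is constant on intervals $[t_j,t_{j+1})$ with $t_0=0$ and $t_{j+1}-t_j\ge\tau$.

**Definition 1.** A rate $\omega\in\mathbb R$ is *attainable with MDT $\tau>0$* if there is $M$ such that, for each $w^0$, some input with MDT $\tau$ gives $\|w[t]\|\le Me^{-\omega t}\|w^0\|$ for all $t\geq0$. It is attainable *on a fixed schedule* if, in addition, the sequence $\{t_j\}$ can be chosen independently of $w^0$.

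In this definition the input may depend on $w^0$ in any way. Our aim is to attain $\omega_*$ by causal output feedback.

### A. Observer and Difference-Equation Representation

We use two known backstepping results. The first concerns the observer

$$\partial_t\hat u=-\lambda_1\partial_x\hat u+c_1\hat v+p_1(x)\big(y-\hat v(0,t)\big),$$
$$\partial_t\hat v=\lambda_2\partial_x\hat v+c_2\hat u+p_2(x)\big(y-\hat v(0,t)\big),$$
$$\hat u(0,t)=qy(t),\qquad\hat v(1,t)=\rho\hat u(1,t)+U(t),$$

with $\hat w[0]=\hat w^0\in\mathcal H$. For suitable gains $p_1,p_2$, a boundedly invertible transformation maps the error $\tilde w=w-\hat w$ to two pure transport equations with $\tilde\alpha(0,t)=0$ and $\tilde\beta(1,t)=\rho\tilde\alpha(1,t)$; see [5] and [16, Sec. II-A]. Hence, for every input,

$$\|\tilde w[t]\|\le C\|\tilde w[0]\|\quad(t\ge0),\qquad\tilde w[t]=0\quad(t\ge T).\tag{5}$$

The second result [18] provides a boundedly invertible transformation $w\mapsto(\alpha,\beta)$ of $\mathcal H$ and bounded functions $N^\alpha,N^\beta$ that turn (1)–(3) into

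$$\partial_t\alpha=-\lambda_1\partial_x\alpha,\qquad\partial_t\beta=\lambda_2\partial_x\beta,\qquad\alpha(0,t)=q\beta(0,t),$$
$$\beta(1,t)=\rho\alpha(1,t)+U(t)-\int_0^1(N^\alpha\alpha+N^\beta\beta)\,dx.$$

As in [2], set $z(t)=\beta(1,t)$. Along the characteristics,

$$\beta(x,t)=z(t-\phi_2(1)+\phi_2(x)),\qquad\alpha(x,t)=qz(t-\phi_2(1)-\phi_1(x)).$$

At $t=0$ these formulas define $z$ on $(-T,0)$. Thus $w[t]$ corresponds isomorphically to the history $z(t+\cdot)\in L^2(-T,0)$, and

$$z=\mathcal Nz+U,\qquad(\mathcal Nz)(t):=\kappa z(t-T)+\int_0^TN(\nu)z(t-\nu)\,d\nu,\tag{6}$$

for a bounded real function $N$. Only this representation will be used. Solving (6) as a Volterra equation on successive intervals of length $T$ gives a unique solution $w\in\mathcal C^0(\mathbb R_{\ge0};\mathcal H)$ for each locally bounded input. For every $h>0$,

$$\|w[t+r]\|\le C_h\big(\|w[t]\|+\|U\|_{L^\infty(t,t+h)}\big),\qquad0\le r\le h.\tag{7}$$

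### B. Spectral Coordinates

For $0<r<T$, let

$$G_t(r)=\kappa z(t+r-T)+\int_r^TN(\nu)z(t+r-\nu)\,d\nu.$$

This is the contribution to $(\mathcal Nz)(t+r)$ of the values of $z$ before time $t$. Since $\kappa\ne0$, it is an invertible Volterra transformation of the history. Hence $w[t]\mapsto G_t$ is a time-independent isomorphism from $\mathcal H$ onto $L^2(0,T)$. Define the entire functions

$$F_{w[t]}=\mathcal LG_t,\qquad\Delta(s)=1-\kappa e^{-sT}-\mathcal LN(s).\tag{8}$$

Let $Z$ be the zero set of $\Delta$. It is the set of open-loop eigenvalues, because $e^{st}$ solves (6) with $U=0$ exactly when $\Delta(s)=0$.

The *data* $\mathcal DF$ of an entire function $F$ are the numbers $F^{(l)}(s)$, where $s\in Z$ and $l\geq 0$ is less than the multiplicity of $s$. We write $F_1\equiv F_2$ on $Y\subset Z$ if their data agree at the points of $Y$.

**Lemma 1.** Let $s_n^0=-\omega_*+i\zeta_n$, where $\zeta_n=(2\pi n+\arg\kappa)/T$ and $\arg\kappa\in\{0,\pi\}$.

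(i) The zeros of $\Delta$, counted with multiplicity, can be listed as $s_n=s_n^0+\delta_n$, $n\in\mathbb Z$. All but finitely many are simple, $(\delta_n)\in\ell^2$, and

$$T\delta_n=(1+o(1))\,\mathcal LN(s_n^0)\qquad(|n|\to\infty).\tag{9}$$

(ii) The map $G\mapsto\mathcal D\mathcal LG$ is an isomorphism from $L^2((0,T);\mathbb R)$ onto the symmetric square-summable data. In particular, $\|\mathcal DF_w\|$ is a norm equivalent to $\|w\|$.

(iii) For $t\ge0$ and $h>0$,

$$F_{w[t+h]}\equiv e^{sh}\Big(F_{w[t]}+\int_0^he^{-sr}U(t+r)\,dr\Big)\quad\text{on }Z.\tag{10}$$

*Proof.* (i) For every $G\in L^2(0,T)$,

$$\mathcal LG(s)=o(1+|e^{-sT}|)\qquad(|s|\to\infty).$$

This follows by integration by parts for $G\in\mathcal C^1$, and by density in general. Outside the discs of any fixed small radius around the points $s_n^0$, we have $|1-\kappa e^{-sT}|\ge c(1+|e^{-sT}|)$ with $c>0$. Apply Rouché's theorem to these discs and to large rectangles whose boundaries avoid them. This gives the enumeration, simplicity for large $|n|$, and $\delta_n\to0$.

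The derivative $(\mathcal LN)'$ tends to zero at infinity in vertical strips. Therefore $\Delta(s_n)=0$ reads $1-e^{-\delta_nT}=\mathcal LN(s_n^0)+o(1)\delta_n$, which gives (9). Parseval's identity then gives $(\delta_n)\in\ell^2$.

(ii) We use the standard argument for quadratically close exponentials [20], first over $\mathbb C$. By Fourier series, $G\mapsto(\mathcal LG(s_n^0))_n$ is an isomorphism onto $\ell^2(\mathbb Z)$. Since $\|e^{-s_n\cdot}-e^{-s_n^0\cdot}\|_{L^2(0,T)}\le C|\delta_n|$, the map $\mathcal D\mathcal L$ differs from it by a Hilbert–Schmidt operator. So $\mathcal D\mathcal L$ is Fredholm of index zero.

If $\mathcal D\mathcal LG=0$, then $\mathcal LG/\Delta$ is entire and tends to zero on the boundaries of the large rectangles. The maximum principle gives $G=0$. Thus $\mathcal D\mathcal L$ is invertible. By uniqueness, symmetric data correspond to real $G$.

(iii) Let $z^h(r)=z(t+r)\mathbf 1_{(0,h)}(r)$. Then

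$$z^h-\mathcal Nz^h=G_t+U(t+\cdot)\mathbf 1_{(0,h)}-G_{t+h}(\cdot-h).$$

For $0<r<h$ this is (6), and for $r>h$ it is the definition of $G_{t+h}$. The Laplace transform of the left side is $\Delta\,\mathcal Lz^h$, whose data vanish. ∎

In particular, $Z$ lies in a vertical strip, and $\sum_{s\in Z}\langle s\rangle^{-r}<\infty$ for every $r>1$. Consider step functions $Q$ with support in a fixed bounded interval and a bounded number of jumps. Direct integration gives

$$|\mathcal LQ(s)|\le\frac{C\|Q\|_\infty}{\langle s\rangle}\quad(s\in Z),\qquad\|\mathcal D\mathcal LQ\|\le C\|Q\|_\infty.\tag{11}$$

The design requires one condition on the desired rate $\omega\in\mathbb R$.

**Assumption 1.** There are $C,\sigma>0$ such that $\operatorname{Re}s+\omega\le C\langle s\rangle^{-1-\sigma}$ for all $s\in Z$.

**Proposition 1.** Assumption 1 holds for every $\omega<\omega_*$. It holds for $\omega=\omega_*$ if $\lambda_1,\lambda_2,c_1,c_2\in\mathcal C^{1,\sigma}([0,1])$ for some $\sigma\in(0,1)$.

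*Proof.* The first claim follows from $\delta_n\to0$. For the second, take an eigenfunction $(u,v)$ for $s=s_n$. Its value $v(0)$ is nonzero by uniqueness for ODEs, so normalize $v(0)=1$. Use the variable $r=\phi_1(x)+\phi_2(x)\in[0,T]$ and set $(a,b)=e^{-s\phi_2}(u,v)$. Then

$$a'=-sa+k_1b,\quad b'=-k_2a,\quad a(0)=q,\quad b(0)=1,\quad b(T)=\rho a(T),$$

where $k_1=c_1\lambda_2/(\lambda_1+\lambda_2)$ and $k_2=c_2\lambda_1/(\lambda_1+\lambda_2)$ are $\mathcal C^{1,\sigma}$ functions of $r$.

Since $\operatorname{Re}s$ is bounded, Gronwall's inequality gives $a,b=O(1)$. The functions $a_1=a-k_1b/s$ and $b_1=b-k_2a/s$ satisfy

$$a_1'=-sa_1+\frac{k_1k_2a-k_1'b}{s},\qquad b_1'=-\frac{k_2'a+k_1k_2b}{s}.$$

Hence $a=qe^{-sr}+O(|s|^{-1})$ and $b=1+O(|s|^{-1})$. Substitute these expansions in the two fractions and integrate. Hölder continuity gives $\int_0^Tk_i'(r)e^{\pm sr}dr=O(|s|^{-\sigma})$. With $I=\int_0^Tk_1k_2$, we obtain

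$$a_1(T)=e^{-sT}\Big(q+\frac{qI-k_1(0)}s\Big)+O(|s|^{-1-\sigma}),$$
$$b_1(T)=1-\frac{qk_2(0)+I}s+O(|s|^{-1-\sigma}).$$

The condition $b(T)=\rho a(T)$ becomes

$$1-\kappa e^{-sT}+\frac{J_1+J_2e^{-sT}}s=O(|s|^{-1-\sigma}),$$

with the real constants $J_1=-qk_2(0)-I-\rho k_1(T)$ and $J_2=qk_2(T)+\rho k_1(0)-\kappa I$.

Because $\kappa e^{-s_nT}=e^{-\delta_nT}$, we first get $\delta_n=O(1/|n|)$ and then

$$T\delta_n=-\frac{J_1+J_2/\kappa}{s_n}+O(|n|^{-1-\sigma}).$$

Since $\operatorname{Re}(1/s_n)=O(n^{-2})$, it follows that $\operatorname{Re}s_n+\omega_*=\operatorname{Re}\delta_n=O(|n|^{-1-\sigma})$. ∎

## III. Performance-Barrier Event-Triggered Control

Let $\omega$ satisfy Assumption 1, and let $\tau>0$ be arbitrary. Choose a period $H\ge2\tau+2T$ such that $e^{sH}\ne e^{s'H}$ for all distinct $s,s'\in Z\cup\{0\}$. This excludes only countably many values. The input will change only at multiples of $H$ and at most once inside each period, at an offset in $\Theta=[\tau,\tau+2T]$.

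### A. Input Pulses

Let $Y\subset Z$ be finite and invariant under conjugation, with total multiplicity $n_Y$. For each entire function $F$ that is real on $\mathbb R$, there is a unique real step function

$$\Lambda_YF=\sum_{l=0}^{n_Y-1}f_l\,\mathbf 1_{[lH,(l+1)H)}\qquad\text{such that}\qquad\mathcal L\Lambda_YF\equiv F\ \text{ on }Y.$$

Indeed, the transform of this function is $(1-e^{-sH})/s$ times a polynomial in $e^{-sH}$. The first factor does not vanish on $Z$. The map $s\mapsto e^{-sH}$ is injective on $Y$ and has nonzero derivative. Hermite interpolation therefore applies, and $\Lambda_YF$ depends linearly on the data of $F$ on $Y$. We set $\Lambda_\emptyset=0$.

Let $Y_0$ be the set of multiple zeros of $\Delta$. For $\gamma>0$, put

$$Y=Y_0\cup\{s\in Z:\operatorname{Re}s+\omega\ge\gamma\},\qquad S=Z\setminus Y.$$

By Assumption 1, $Y$ is finite. For $\theta\in\Theta$ and an integer $L\ge0$, let $\chi_\theta=\mathbf 1_{[\theta,H)}$ and define

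$$P_\theta^0=\chi_\theta-\Lambda_{Y_0}\mathcal L\chi_\theta,\qquad P_\theta=P^0_\theta(\cdot-LH)-\Lambda_Y\big[e^{-sLH}\mathcal LP_\theta^0\big].\tag{12}$$

The pulses $P_\theta$ are uniformly bounded and have a common compact support. They jump only at multiples of $H$ and at $LH+\theta$, and $\mathcal LP_\theta\equiv0$ on $Y$. Their effect on the remaining modes is described by

$$B_s(\theta)=e^{sLH}\mathcal LP_\theta(s),\qquad s\in S.$$

The constant in the next lemma does not depend on $\gamma$. This will allow us to enlarge $Y$ after the gains have been fixed.

**Lemma 2.** There is $C_0$ such that, for every $\gamma>0$, the following statements hold when $L$ is large enough.

(i) $|B_s(\theta)|\le C_0/\langle s\rangle$ for all $s\in S$ and $\theta\in\Theta$.

(ii) Let $(b_s)_{s\in S}$ be symmetric with $\|b\|_*^2:=\sum_S\langle s\rangle^2|b_s|^2<\infty$. There is a random pair $(a,\theta)\in\mathbb R\times\Theta$ with $|a|\le C_0\|b\|_*$ and $\mathbb E[aB_s(\theta)]=b_s$ for all $s\in S$.

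*Proof.* (i) The first term of $P_\theta$ contributes $\mathcal LP^0_\theta(s)$ to $B_s(\theta)$. By (11), its modulus is at most $C/\langle s\rangle$, with $C$ independent of $\gamma$ and $L$.

The data of $e^{-sLH}\mathcal LP^0_\theta$ vanish on $Y_0$ and are bounded by $Ce^{(\omega-\gamma)LH}$ on $Y\setminus Y_0$. Only finitely many zeros satisfy $\operatorname{Re}s+\omega\ge\gamma/2$, so

$$\gamma':=\sup_{s\in S}(\operatorname{Re}s+\omega)<\gamma.$$

The second term of $P_\theta$ thus contributes at most $C_Ye^{(\gamma'-\gamma)LH}/\langle s\rangle$, with $C_Y$ independent of $L$. For large $L$, this is at most $1/\langle s\rangle$.

(ii) Fix a real number $\hat s\ne0$ with $\Delta(\hat s)\ne0$. By Lemma 1(ii), there is a real $G\in L^2(0,T)$ such that

$$\mathcal LG\equiv0\ \text{ on }Y,\qquad\mathcal LG(s)=e^{s\tau}(s-\hat s)b_s\ \text{ on }S,\qquad\|G\|\le C\|b\|_*.$$

The function $G^0=\mathbf 1_{(0,T)}-\mathcal N\mathbf 1_{(0,T)}$ is supported in $[0,2T]$. Its transform $\Delta(s)(1-e^{-sT})/s$ has zero data and is nonzero at $\hat s$. Set

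$$G^1=G-\frac{\mathcal LG(\hat s)}{\mathcal LG^0(\hat s)}G^0,\qquad f(t)=\int_{-\infty}^{t-\tau}e^{\hat s(t-\tau-r)}G^1(r)\,dr.$$

Since $\mathcal LG^1(\hat s)=0$, the function $f\in H^1(\mathbb R)$ is supported in $\Theta$, and $\mathcal Lf=e^{-s\tau}\mathcal LG^1/(s-\hat s)$. Hence $\mathcal Lf\equiv0$ on $Y$, $\mathcal Lf(s)=b_s$ on $S$, and $\|f'\|_{L^1}\le C\|b\|_*$. These constants do not depend on $\gamma$ or $L$.

We have $f=\int_\Theta f'(\theta)\chi_\theta\,d\theta$. The construction (12) is linear in $\chi_\theta$, and both corrections vanish when it is applied to $f$. Therefore $\int_\Theta f'(\theta)P_\theta\,d\theta=f(\cdot-LH)$, which gives $\int_\Theta f'(\theta)B_s(\theta)\,d\theta=b_s$.

Draw $\theta$ with density $|f'|/\|f'\|_{L^1}$ and put $a=\|f'\|_{L^1}\operatorname{sgn}f'(\theta)$. If $f=0$, take $a=0$. ∎

### B. Lyapunov Function and Triggering Rule

Fix $p>2$ with $1/(p-1)<\sigma$. For $\varepsilon\in(0,1]$, define

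$$\mu_s=e^{(s+\omega)H},\qquad g_s=\varepsilon\langle s\rangle^{-p/(p-1)},\qquad\text{so that}\quad\langle s\rangle^pg_s^{p-1}=\varepsilon^{p-1}.\tag{13}$$

By Assumption 1, only finitely many $s\in Z$ satisfy $|\mu_s|>1+g_s/2$, and each of them has $\operatorname{Re}s+\omega>0$. Given $\varepsilon$, choose $\gamma$ so small that they all belong to $Y$. Then choose $L$ by Lemma 2. With these choices,

$$|\mu_s|\le2,\qquad|\mu_s|(1-g_s)\le1-g_s/2\qquad(s\in S).\tag{14}$$

For families indexed by $S$, let

$$V(m)=\sum_S\langle s\rangle^{\frac{p-1}2}|m_s|^p,\qquad\Gamma(m)=\sum_S\langle s\rangle^{\frac{p-1}2}g_s|m_s|^p,\qquad A(x)=\|(g_sx_s)\|_*.$$

Note that $A(x)\le\|x\|$. For any $S'\subset S$, Hölder's inequality gives

$$\sum_{S'}|m_s|^2\le V(m)^{2/p}\Big(\sum_{S'}\langle s\rangle^{-\frac{p-1}{p-2}}\Big)^{1-2/p}.\tag{15}$$

Apply (15) to $m$ and to $(\langle s\rangle g_sm_s)$, and use (13). This gives a constant $C_1$, depending only on $p$ and $Z$, such that

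$$\|m\|^p\le C_1V(m),\qquad A(m)^p\le C_1\varepsilon^{p-1}\Gamma(m).\tag{16}$$

In each period we would like to change the modal state $X_s$ by $-g_sX_s$. A pulse changes it by $aB_s(\theta)$ instead. The dynamic variable $m$ accumulates the difference through the update

$$m_s^+(m,X,a,\theta)=\mu_s\big((1-g_s)m_s+g_sX_s+aB_s(\theta)\big).\tag{17}$$

**Lemma 3.** If $\varepsilon$ is small enough, there is $K>0$ with the following property. For every symmetric $X\in\ell^2(S)$ and every $m$ with $V(m)<\infty$, some pair $(a,\theta)\in\mathbb R\times\Theta$ satisfies $|a|\le C_0A(X)$ and

$$V(m^+)\le V(m)-\tfrac18\Gamma(m)+KA(X-m)^p.\tag{18}$$

*Proof.* In this proof, $C$ and $C_2$ are independent of $\varepsilon$, $\gamma$, and $L$. Take the random pair of Lemma 2(ii) for $b_s=-g_sX_s$. Write $m_s^+=x_s+\eta_s$, where $x_s=\mu_s(1-g_s)m_s$. By (14) and Lemma 2,

$$\mathbb E\eta_s=0,\qquad|\eta_s|\le CA(X)/\langle s\rangle,\qquad|x_s|^p\le(1-g_s/2)|m_s|^p.$$

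For $x,\eta\in\mathbb C$ and $0<g\le1$, Taylor's formula and then Young's inequality give

$$\begin{aligned}|x+\eta|^p-p|x|^{p-2}\operatorname{Re}(\bar x\eta)&\le|x|^p+C\big(|x|^{p-2}|\eta|^2+|\eta|^p\big)\\&\le(1+g/4)|x|^p+Cg^{1-p/2}|\eta|^p.\end{aligned}$$

Taking expectations removes the linear term, so

$$\mathbb E|m_s^+|^p\le(1-g_s/4)|m_s|^p+Cg_s^{1-p/2}\langle s\rangle^{-p}A(X)^p.$$

Multiply by $\langle s\rangle^{(p-1)/2}$ and sum over $S$. The power of $\langle s\rangle$ in the last term is

$$\frac{p-1}2+\frac p{p-1}\Big(\frac p2-1\Big)-p=-1-\frac1{2(p-1)},$$

so the corresponding series converges over all of $Z$. Hence

$$\mathbb EV(m^+)\le V(m)-\tfrac14\Gamma(m)+C_2\varepsilon^{1-p/2}A(X)^p.$$

By (16), $A(X)^p\le2^{p-1}\big(C_1\varepsilon^{p-1}\Gamma(m)+A(X-m)^p\big)$. Choose $\varepsilon$ and $K$ so that

$$2^{p-1}C_1C_2\,\varepsilon^{p/2}\le\tfrac18,\qquad K=2^{p-1}C_2\,\varepsilon^{1-p/2}.\tag{19}$$

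Then (18) holds in expectation, and therefore for at least one pair. ∎

The parameters are selected in the order $H,p,\varepsilon,K,\gamma,L$, and none depends on the initial data. Randomness is used only to prove that a suitable pair exists. The controller itself is deterministic.

**Definition 2.** The controller stores a planned input $Q_k$ on $[0,\infty)$, a dynamic variable $m_k$, and a performance barrier $\varrho_k$. All three are zero for $k=0$. At time $kH$, it performs the following steps.

1. *Prediction.* From the observer state, compute
$$E_k=F_{\hat w[kH]}+\mathcal LQ_k,\qquad R_k=-\Lambda_YE_k,$$
$$X_{k,s}=e^{\omega kH+sLH}(E_k+\mathcal LR_k)(s),\qquad s\in S.\tag{20}$$

2. *Barrier and residual.* Set
$$\varrho_{k+1}=\varrho_k-\tfrac18\Gamma(m_k)+KA(X_k-m_k)^p,\tag{21}$$
$$W_k(a,\theta)=\varrho_{k+1}-V\big(m^+(m_k,X_k,a,\theta)\big).$$

3. *Triggering.* If $W_k(0,\tau)\ge0$, schedule no pulse and set $(a_k,\theta_k)=(0,\tau)$. Otherwise, consider the pairs in $\mathbb R\times\Theta$ that satisfy
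$$|a|\le C_0A(X_k),\qquad W_k(a,\theta)\ge0.\tag{22}$$
Let $(a_k,\theta_k)$ be the one with the latest $\theta$, taking the largest $a$ in case of a tie. In both cases, set $m_{k+1}=m^+(m_k,X_k,a_k,\theta_k)$.

4. *Input.* Let $Q_k^+=Q_k+R_k+e^{-\omega kH}a_kP_{\theta_k}$. Apply $U(kH+r)=Q_k^+(r)$ for $0\le r<H$, and store $Q_{k+1}(r)=Q_k^+(r+H)$ for $r\ge0$.

As in other P-ETC designs, unused residual is carried forward. Thus $V(m_k)$ may increase without causing an event.

**Lemma 4.** The controller is well defined, and $V(m_k)\le\varrho_k$ for all $k$. The input has MDT $\tau$.

*Proof.* The inequality holds for $k=0$. Suppose it holds at step $k$. By Lemma 1(ii) and (11), $X_k$ is symmetric and square summable. Lemma 3 and (21) show that the set (22) is nonempty. Each $B_s$ is continuous in $\theta$, so $V(m^+)$ is lower semicontinuous in $(a,\theta)$ by Fatou's lemma. The set is therefore compact, and the selection in step 3 exists. In both cases of that step, $V(m_{k+1})\le\varrho_{k+1}$.

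The input can jump only at multiples of $H$ and at the times $(k+L)H+\theta_k$. Since $\tau\le\theta_k\le H-\tau$, these times are at least $\tau$ apart. ∎

### C. Stability of the Closed Loop

**Theorem 1.** Let $\rho q\ne0$, let $\omega$ satisfy Assumption 1, and let $\tau>0$. Under the controller of Definition 2, every $(w^0,\hat w^0)\in\mathcal H^2$ generates a unique solution in $\mathcal C^0(\mathbb R_{\ge0};\mathcal H^2)$, and the input has MDT $\tau$. There is $M$, independent of the initial data, such that

$$\|w[t]\|+\|\hat w[t]\|+|U(t)|\le Me^{-\omega t}\big(\|w^0\|+\|\hat w^0\|\big),\qquad t\ge0.\tag{23}$$

Moreover, along every solution,

$$\lim_{t\to\infty}e^{\omega t}\big(\|w[t]\|+\|\hat w[t]\|+|U(t)|\big)=0.\tag{24}$$

If the observer values $\hat w[kH]$ are replaced by arbitrary estimates in $\mathcal H$, with errors $\tilde w[kH]$, the MDT is preserved and

$$\|w[t]\|+|U(t)|\le Me^{-\omega t}\Big(\|w^0\|+\sum_{kH\le t}e^{\omega kH}\|\tilde w[kH]\|\Big).\tag{25}$$

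*Proof.* The input on each period is a step function determined at the start of that period. Existence, uniqueness, and the MDT follow from Section II-A and Lemma 4. That lemma uses no property of the estimates, and we first allow them to be arbitrary.

*Step 1: Dynamics of the prediction.* Define

$$D_0=F_{\hat w[0]},\qquad d_0=\|\hat w[0]\|+\|\tilde w[0]\|,$$

and, for $k\ge1$,

$$D_k=e^{sH}F_{\tilde w[(k-1)H]}-F_{\tilde w[kH]},\qquad d_k=e^{\omega kH}\big(\|\tilde w[(k-1)H]\|+\|\tilde w[kH]\|\big).$$

Write $\bar d_k=\sum_{j\le k}d_j$. We have $E_0=D_0$. Equation (10) and step 4 of Definition 2 give

$$E_{k+1}\equiv e^{sH}\big(E_k+\mathcal LR_k+e^{-\omega kH}a_k\mathcal LP_{\theta_k}\big)+D_{k+1}\quad\text{on }Z.$$

The expression in parentheses has zero data on $Y$. Hence $R_k=-\Lambda_YD_k$ for all $k$, and

$$e^{\omega kH}\|R_k\|_\infty\le Cd_k.\tag{26}$$

On $S$, the same identity gives $X_0=e_0$ and

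$$X_{k+1,s}=\mu_s\big(X_{k,s}+a_kB_s(\theta_k)\big)+e_{k+1,s},\tag{27}$$

where $e_{k,s}=e^{\omega kH+sLH}(D_k+\mathcal LR_k)(s)$. By Lemma 1(ii), (11), and (26), $\|e_k\|\le Cd_k$.

*Step 2: The difference $X_k-m_k$.* Let $\xi_k=X_k-m_k$ and $\Phi=\operatorname{diag}(\mu_s(1-g_s))$. Subtracting (17) from (27) eliminates the pulse:

$$\xi_{k+1}=\Phi\xi_k+e_{k+1},\qquad\text{so}\qquad\xi_k=\sum_{j=0}^k\Phi^{k-j}e_j.\tag{28}$$

By (14), $\Phi$ is a contraction and $\Phi^k\to0$ strongly. For $x\in\ell^2(S)$, Minkowski's inequality in $\ell^{p/2}$, together with (14) and (13), yields

$$\Big(\sum_{k\ge0}A(\Phi^kx)^p\Big)^{2/p}\le\sum_S\langle s\rangle^2g_s^2\Big(\frac2{g_s}\Big)^{2/p}|x_s|^2=(2\varepsilon^{p-1})^{2/p}\|x\|^2.$$

Applying the triangle inequality to (28), we obtain

$$\|\xi_k\|+\Big(\sum_{j\le k}A(\xi_j)^p\Big)^{1/p}\le C\bar d_k.\tag{29}$$

*Step 3: The barrier.* Sum (21), and use Lemma 4 and (29):

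$$V(m_k)+\frac18\sum_{j<k}\Gamma(m_j)\le K\sum_{j<k}A(\xi_j)^p\le C\bar d_k^{\,p}.\tag{30}$$

By (16), $\|m_k\|\le C\bar d_k$. Therefore

$$\|X_k\|\le C\bar d_k,\qquad|a_k|\le C_0\|X_k\|.\tag{31}$$

*Step 4: Return to the plant.* Choose an integer $\ell$ such that all $R_j$ and $P_\theta$ are supported in $[0,\ell H]$. Only steps $j\geq0$ with $k-\ell\le j\le k$ contribute to $Q_k+R_k$ and $Q_k^+$. These functions thus have a bounded number of jumps, and (26) gives

$$e^{\omega kH}\big(\|Q_k+R_k\|_\infty+\|Q_k^+\|_\infty\big)\le C\max_{k-\ell\le j\le k}\big(|a_j|+d_j\big).$$

Now write

$$F_{\hat w[kH]}=(E_k+\mathcal LR_k)-\mathcal L(Q_k+R_k).$$

The first term has zero data on $Y$, and its values on $S$ are given by (20). The second is bounded by (11). Lemma 1(ii) then bounds $\hat w[kH]$, and $w[kH]=\hat w[kH]+\tilde w[kH]$. With (7) and (31), we get, for $kH\le t<(k+1)H$,

$$e^{\omega t}\big(\|w[t]\|+|U(t)|\big)\le C\max_{k-\ell\le j\le k}\big(\|X_j\|+d_j\big).\tag{32}$$

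The right side is at most $C\bar d_k$, which proves (25).

For the observer, (5) and $H>T$ imply $\tilde w[kH]=0$ for all $k\ge1$. So (23) follows from (25) and (5).

*Step 5: Convergence.* For the observer, $d_k=0$ and $e_k=0$ for $k\ge2$. Hence $\xi_k\to0$ by (28). By (30), $\sum_k\Gamma(m_k)<\infty$, so $m_{k,s}\to0$ for each $s$. Also $\sup_kV(m_k)<\infty$, so (15) shows that the $\ell^2$ tails of $m_k$ are small uniformly in $k$. Thus $\|m_k\|\to0$ and $\|X_k\|\to0$. Now (24) follows from (32) and (5). ∎

Combining Theorem 1 with Proposition 1 gives the following statement.

**Corollary 1.** Let $\rho q\ne0$, and let $\lambda_1,\lambda_2,c_1,c_2\in\mathcal C^{1,\sigma}([0,1])$ for some $\sigma\in(0,1)$. For every $\tau>0$, the controller with $\omega=\omega_*$ has MDT $\tau$ and gives

$$\|w[t]\|+\|\hat w[t]\|\le M|\rho q|^{t/T}\big(\|w^0\|+\|\hat w^0\|\big),$$

and the left side is $o(|\rho q|^{t/T})$ along every solution. The closed loop is GES at the rate $\omega_*$ if $|\rho q|<1$, and globally asymptotically stable if $|\rho q|=1$.

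Without the extra regularity, Theorem 1 still applies to every $\omega<\omega_*$. It therefore covers all plants and rates in [16, Theorem 1]. When $\omega>0$, estimate (25) also gives input-to-state stability with respect to bounded estimation errors.

## IV. Converse Results and Examples

**Theorem 2.** Let $\rho,q\ne0$.

(i) If $\omega$ is attainable with some MDT, then $\operatorname{Re}s+\omega\le C/\langle s\rangle$ on $Z$. In particular, $\omega\le\omega_*$.

(ii) For every $\sigma\in(0,1)$, there is a plant with $\lambda_1=\lambda_2=1$, $c_2=0$, and $c_1\in\mathcal C^{0,\sigma}$ for which $\omega_*$ is not attainable with any MDT.

(iii) There is a plant with $\lambda_1=\lambda_2=1$, $c_2=0$, and $c_1\in\mathcal C^0$ to which Theorem 1 applies with $\omega=\omega_*$ and every MDT, but for which $\omega_*$ is not attainable on a fixed schedule with any MDT.

*Proof.* Suppose that $\omega$ is attainable with MDT $\tau$. Fix a nonzero $s'\in Z$ and $h\in(0,\tau]$ with $e^{s'h}\ne1$. Evaluate (10) at $s'$ on subintervals of length $h$ of the holding intervals. This expresses the held value through the states at the two endpoints, and gives $|U(t)|\le Ce^{-\omega t}\|w^0\|$. With $U(0^-)=0$, the jumps $\upsilon_j=U(t_j)-U(t_j^-)$ therefore satisfy

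$$|\upsilon_j|\le Ce^{-\omega t_j}\|w^0\|.\tag{33}$$

If $s\in Z$ and $\operatorname{Re}s+\omega>0$, then $e^{-st}F_{w[t]}(s)\to0$. Equation (10) and integration by parts give

$$sF_{w^0}(s)=-\sum_j\upsilon_je^{-st_j}.\tag{34}$$

Also, since $t_j\ge j\tau$,

$$\sum_je^{-rt_j}\le1+\frac1{r\tau}\qquad(r>0).\tag{35}$$

(i) Let $s$ be a simple nonreal zero with $r=\operatorname{Re}s+\omega>0$. By Lemma 1(ii), there is $w^0$ with $\|w^0\|\le C$ whose data equal $1$ at $s$ and $\bar s$ and vanish elsewhere. Equations (33)–(35) give $|s|\le C(1+1/(r\tau))$. Hence $r\le C/|s|$ for large $|s|$. Since $\operatorname{Re}s_n\to-\omega_*$, we also obtain $\omega\le\omega_*$.

For (ii) and (iii), let $\lambda_1=\lambda_2=1$ and $c_2=0$, so that $T=2$. With $z(t)=v(1,t)$, integration along the characteristics gives

$$v(x,t)=z(t-1+x),$$
$$u(x,t)=qz(t-1-x)+\int_0^xc_1(x')z(t-1-x+2x')\,dx'.$$

This is an invertible Volterra relation between the state and the history. Condition (3) becomes (6) with

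$$N(\nu)=\frac\rho2\,c_1\Big(1-\frac\nu2\Big).\tag{36}$$

For a summable sequence $b_n\ge0$, choose $c_1$ so that

$$N(\nu)=e^{-\omega_*\nu}\sum_{n\ge1}b_n\cos(\zeta_n\nu).$$

Then $c_1$ is continuous. By orthogonality, $\mathcal LN(s_n^0)=b_n$ for $n\ge1$, and (9) gives

$$\delta_n=(1+o(1))\,b_n/2\qquad(n\to+\infty).\tag{37}$$

The zeros in the lower half-plane are obtained by conjugation.

(ii) Let $b_n=n^{-\sigma}$ when $n$ is a power of $2$, and $b_n=0$ otherwise. Since $\sum_l2^{-l\sigma}\min\{1,2^lh\}\le Ch^\sigma$ for $h>0$, we have $c_1\in\mathcal C^{0,\sigma}$. By (37), $n\operatorname{Re}\delta_n$ is unbounded above. Part (i) excludes the rate $\omega_*$.

(iii) Let $b_n=2^{-5l/4}$ for $2^l\le n<2^{l+1}$. This sequence is summable. By (37), Assumption 1 holds with $\omega=\omega_*$ and $\sigma=1/4$, so Theorem 1 applies.

We need a sharper form of (37). Termwise integration gives

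$$|(\mathcal LN)'(s_n^0)|\le C\sum_{n'\ge1}\frac{b_{n'}}{1+|n'-n|}\le\frac Cn.$$

The last bound follows by splitting the sum at $n/2$ and $2n$. The equation $\Delta(s_n)=0$ reads

$$1-e^{-2\delta_n}=b_n+\delta_n(\mathcal LN)'(s_n^0)+O(|\delta_n|^2),$$

so $\delta_n=(1+O(1/n))b_n/2$. For a large power $J$ of $2$, put $r_J=J^{-5/4}/2$. Then

$$|\delta_n-r_J|\le Cr_J/J\qquad(J\le n<2J).\tag{38}$$

Suppose that $\omega_*$ is attainable on a fixed schedule $\{t_j\}$. For $x\in[0,2]$, let $w_x^0$ be the initial state whose data are $e^{-i\zeta_nx}/s_n$ at $s_n$ for $J\le n<2J$, the conjugate values at $\bar s_n$, and zero elsewhere. Lemma 1(ii) gives $\|w_x^0\|\le CJ^{-1/2}$.

Multiply (34) at $s=s_n$ by $e^{i\zeta_nx}$, sum over $J\le n<2J$, and use (33). This gives

$$J\le CJ^{-1/2}\sum_j|\Psi_j(x)|,\qquad\Psi_j(x)=\sum_{n=J}^{2J-1}e^{i\zeta_n(x-t_j)}e^{-\delta_nt_j}.\tag{39}$$

For large $J$, (38) implies

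$$|e^{-\delta_nt}-e^{-r_Jt}|\le CJ^{-1}e^{-r_Jt/2}\qquad(t\ge0).$$

If each $\delta_n$ is replaced by $r_J$, then $\Psi_j$ becomes $e^{-r_Jt_j}$ times a modulated Dirichlet kernel, whose $L^1(0,2)$ norm is $O(\ln J)$. By Parseval's identity, the error of this replacement has $L^2(0,2)$ norm at most $CJ^{-1/2}e^{-r_Jt_j/2}$. Thus

$$\int_0^2|\Psi_j(x)|\,dx\le Ce^{-r_Jt_j/2}\ln J.$$

The times $t_j$ do not depend on $x$, so we may integrate (39) over $x$ and apply (35). The result is $J^{3/2}\le CJ^{5/4}\ln J$, which fails for large $J$. ∎

The necessary condition in (i) and the sufficient condition in Assumption 1 differ only by an arbitrarily small power of $\langle s\rangle$.

**Corollary 2.** Let $\rho q\neq 0$, and let the coefficients be $\mathcal C^{1,\sigma}$ for some $\sigma\in(0,1)$. Global asymptotic stabilization by ZOH output feedback with a uniform MDT is possible if and only if $|\rho q|\le1$. In that case, any MDT can be prescribed.

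*Proof.* Sufficiency is Corollary 1. Conversely, initialize the controller at zero. Lyapunov stability gives uniformly bounded trajectories for all $w^0$ on a small sphere. Scaling these trajectories and their inputs shows that the rate $0$ is attainable. Theorem 2(i) then gives $\omega_*\ge0$. ∎

**Example 1.** The plant simulated in [16] has $\lambda_1=\lambda_2=1$, $c_1=1$, $c_2=1.5$, and $\rho=q=0.5$. The theorem of [16] certifies only rates below $(\ln2)/2$ for the norm, and the MDT reported there is $0.0137$. Corollary 1 gives the optimal rate $\ln2$ with any MDT. The constant $M$ depends on the chosen MDT and may be large.

**Example 2.** Let $\lambda_1=\lambda_2=\rho=q=1$, $c_2=0$, and $c_1(x)=2(1-2x)^2$. By (36), $N(\nu)=(\nu-1)^2$, so $\mathcal LN(i\pi n)=4/(\pi n)^2$ for $n\ne0$. Equation (9) gives $\operatorname{Re}s_n\sim2/(\pi n)^2$. This plant has infinitely many eigenvalues in the open right half-plane. Corollary 1 makes it globally asymptotically stable with any prescribed MDT.

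## V. Conclusion

For $2\times2$ linear hyperbolic PDEs with $\rho q\ne0$ and $\mathcal C^{1,\sigma}$ coefficients, observer-based P-ETC attains the largest decay rate compatible with a uniform dwell-time, and the dwell-time can be prescribed freely. The result includes asymptotic stabilization at $|\rho q|=1$. It can fail for couplings of any Hölder order below one. For some continuous couplings, the critical rate is attainable only with state-dependent update times.

The design uses the exact plant model and an infinite-dimensional controller state. We have not studied finite-dimensional implementation, model errors, or numerical performance. Whether the critical rate is always attainable for Lipschitz or $\mathcal C^1$ coefficients remains open.

## References

[1] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, no. 4, pp. 869–879, 1982.

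[2] J. Auriol and F. Di Meglio, "An explicit mapping from linear first order hyperbolic PDEs to difference systems," *Systems & Control Letters*, vol. 123, pp. 144–150, 2019.

[3] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

[4] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, no. 2, pp. 679–710, 2003.

[5] F. Di Meglio, R. Vazquez, and M. Krstic, "Stabilization of a system of $n+1$ coupled first-order hyperbolic linear PDEs with a single boundary input," *IEEE Trans. Autom. Control*, vol. 58, no. 12, pp. 3097–3111, 2013.

[6] N. Espitia, "Observer-based event-triggered boundary control of a linear $2\times2$ hyperbolic systems," *Systems & Control Letters*, vol. 138, 104668, 2020.

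[7] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, pp. 1992–1997, 2015.

[8] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," in *Proc. IEEE CDC*, 2012, pp. 3270–3285.

[9] H. Logemann, "Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback," *SIAM J. Control Optim.*, vol. 51, no. 2, pp. 1203–1231, 2013.

[10] H. Logemann, R. Rebarber, and S. Townley, "Generalized sampled-data stabilization of well-posed linear infinite-dimensional systems," *SIAM J. Control Optim.*, vol. 44, no. 4, pp. 1345–1369, 2005.

[11] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," *IEEE Trans. Autom. Control*, vol. 69, no. 7, pp. 4230–4244, 2024.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exposé 5, 1980–1981.

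[13] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, pp. 130–143, 1988.

[14] B. Rathnayake and M. Diagne, "Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control," *Automatica*, vol. 183, 112617, 2026.

[15] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction–diffusion PDEs," *Automatica*, vol. 174, 112181, 2025.

[16] E. Somathilake and M. Diagne, "Observer-based performance-barrier event-triggered control of $2\times2$ linear hyperbolic PDEs," arXiv:2604.02508, 2026.

[17] E. Somathilake, B. Rathnayake, and M. Diagne, "Output feedback periodic event-triggered and self-triggered boundary control of coupled $2\times2$ linear hyperbolic PDEs," *Automatica*, vol. 179, 112433, 2025.

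[18] R. Vazquez, M. Krstic, and J.-M. Coron, "Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system," in *Proc. IEEE CDC-ECC*, 2011, pp. 4937–4942.

[19] M. Wakaiki, "Strong stability of sampled-data Riesz-spectral systems," arXiv:2007.15846, 2020.

[20] R. M. Young, *An Introduction to Nonharmonic Fourier Series*. Academic Press, 1980.

[21] P. Zhang, B. Rathnayake, M. Diagne, and M. Krstic, "Performance-barrier event-triggered PDE control of traffic flow," *IEEE Trans. Autom. Control*, 2025.
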